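# PBP: Achieving Horizon-Free Regret at an Order-Optimal Competitive Ratio for Edge Super-Resolution with a QoE Floor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rosevin schedules bitrates and CPU cores for edge super-resolution (SR). Its main theorem bounds by $O(\sqrt T)$ the regret against an $\epsilon$-fraction of the offline optimum. We determine the best worst-case order of $\epsilon$ and remove the dependence on $T$. We assume bounded i.i.d. outcomes with unknown laws, arbitrary arrivals fixed in advance, and a positive floor on the average quality of experience (QoE) per chunk when SR is not used. Let $\kappa$ be the largest non-smoothness penalty divided by this floor. Let $\Lambda$ be the product of the reward range, the longest holding time and the largest core demand. At every capacity, our polynomial-time scheduler *PBP* attains $1/\epsilon=O(\ln\Lambda+\kappa)$, never exceeds the capacity, and has regret independent of both $T$ and the number of requests. No scheduler with $o(T)$ regret attains a better worst-case order, even if it knows the laws. At large capacity and for $\kappa\le\frac13\ln\Lambda$, the ratio is $(1+o(1))\ln\Lambda$, which has the optimal leading constant. At large capacity, if each request keeps one set of configurations and announces its next $w-1$ chunk times, the optimal order becomes $\ln\Lambda+\kappa/w$.**

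## I. Introduction

An edge cluster can save bandwidth by fetching a video chunk at low resolution and enhancing it with SR. The cores that do this work are shared, and viewers dislike abrupt changes of quality. Zhang et al. [1] formulated the resulting scheduling problem and designed *Rosevin*. For $\tilde N$ user groups, $R$ bitrates and $C$ cores, their Theorem 1 states that i.i.d. qualities and latencies give

$$\epsilon\,\mathrm{OPT}-\mathbb E[\mathrm{ALG}]=O\big((\tilde NRC\Delta_{\max}+\lambda_{\max})\sqrt T\big).$$

Here $\Delta_{\max}$ bounds the reward per slot, $\lambda_{\max}$ bounds the non-smoothness penalty, and $\epsilon$ is the competitive ratio of their algorithm under exact estimates. Their proof sketch takes this ratio to be logarithmic in $\tilde N$.

We ask how large $\epsilon$ can be, and whether the regret must grow with $T$. There are three **key challenges**:

- *Forced changes of quality.* A burst of chunks can make a request's previous configuration infeasible. Freezing decisions over time windows therefore does not control the penalty.
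- *Unknown holding times under a hard capacity.* Reserving cores for the longest possible time wastes most of them, while reserving for the mean can overload the cluster.
- *Exploration that competes for cores.* A group may appear only when the cluster is busy.

Throughout, outcomes are bounded and i.i.d., arrivals are fixed in advance, and delivery without SR earns at least $U_{\min}>0$ per chunk on average. We write $\rho=1/\epsilon$ and make the following **technical contributions**.

First, we design *PBP* (Probe, Block, Price). At every capacity it attains $\rho=O(\ln\Lambda+\kappa)$ with regret independent of the horizon and of the number of requests (Theorem 1). The guarantee covers the full QoE, including the penalty caused by noise in the quality. At large capacity, $\rho$ is within any factor greater than one of $\max\{\ln(3\Lambda),2+3\kappa\}$.

Second, we quantify the value of knowing chunk times. Suppose that capacity is large and that each request keeps one set of configurations. If each request announces its next $w-1$ chunk times, the term $\kappa$ falls to $\kappa/w$. For periodic playback of videos of known length, the ratio is then logarithmic for any weight on the penalty.

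Third, we prove matching worst-case lower bounds on the ratio (Theorem 2). They also show that a ratio logarithmic in $\tilde N$ cannot hold uniformly in $\lambda_{\max}$, for *Rosevin* or any other scheduler that respects the capacity.

The floor is an assumption that we add: in [1], $U_{\min}$ bounds the rewards of one-core SR configurations instead. Section V shows that the floor cannot be dropped in general. Our regret constant is a large polynomial, so the improvement over $\sqrt T$ is asymptotic.

## II. Related Work

**Competitive allocation of reusable resources.** Exponential prices and their primal-dual analysis go back to [2], [3], and the logarithmic lower bound for increasing values to work such as [4]. Sun et al. [5] give an order-optimal ratio for knapsacks with departures. Ekbatani et al. [6] obtain the optimal leading constant at large capacity, and Chen et al. [7] extend it to locally bounded rewards. In [5]–[7], rewards and durations are revealed on arrival and there is no switching penalty. Those papers also treat several servers, and we do not improve their bounds in their own models.

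**Learning against a competitive benchmark.** Cheung et al. [8] combine inventory balancing with bandit learning for non-reusable resources. Their matching guarantee has an additive loss of $\tilde O(\sqrt{\mathrm{OPT}})$. It is known for ordinary and combinatorial bandits that slack in the benchmark can sharply reduce regret, even to a constant [9], [10]. We use this principle where exploration itself occupies the constrained resource.

**Online optimization with switching costs.** Lechowicz et al. [11] find optimal deterministic ratios for converting one asset with switching costs. Bampis et al. [12] study multistage maximization with transition bonuses and an offline oracle for each stage. Our advance payment for both ends of a block resembles their BestOrNothing rule. Planning in blocks is related to fixed-horizon control [13], and our treatment of small capacities follows online contention resolution for knapsacks [14]. To our knowledge, the tight dependence of the ratio on penalty and look-ahead is new for streams that share a reusable capacity, even with known laws.

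## III. Problem Model

**Requests and arms.** There are $N$ requests, each in one of $\tilde N$ groups. Request $i$ asks for $J_i$ chunks in strictly increasing slots of $\{1,\dots,T\}$. Let $n=\sum_iJ_i$. Each group has $M$ rate-resource configurations, called *arms* ($M=2RC$ in [1]). Arm $m$ needs $s_m\in\{0,\dots,s_{\max}\}$ cores, where $1\le s_{\max}\le C$.

A chunk $c$ arrives in slot $t_c$ with a *menu* of arms from its group. Exactly one arm in the menu needs no core. This arm is the *default*, namely delivery without SR. Menus express the target bitrate and the cache content. Groups, slots and menus are arbitrary but fixed in advance, so the cache is exogenous. The scheduler serves chunks on arrival, one at a time, and may never occupy more than $C$ cores.

**Outcomes.** Serving $c$ with arm $m$ yields a quality $q$, a latency $l$ and a holding time $h\in\{1,\dots,D\}$. The cores are occupied in slots $t_c,\dots,t_c+h-1$. In [1], the holding time is the latency. The triple has an unknown law depending only on $m$, is independent across chunks, and is reported by the end of slot $t_c+D-1$. Let $S_m(u)=\Pr(h>u)$ for $0\le u<D$, and $S_m(u)=0$ otherwise.

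As in [1], the objective is

$$\mathrm{QoE}=\sum_{i=1}^N\Big(\sum_{j=1}^{J_i}(\alpha q_{i,j}-\beta l_{i,j})-\gamma\sum_{j=2}^{J_i}|q_{i,j}-q_{i,j-1}|\Big).$$

We make two assumptions.

- **A1 (bounded outcomes).** Always $|\alpha q-\beta l|\le U_{\max}$, and $\gamma|q-q'|\le\lambda_{\max}$ for any two possible qualities in one group. Enlarging $U_{\max}$ if necessary, we take $U_{\max}\ge\max\{U_{\min},\lambda_{\max}\}$.
- **A2 (floor).** The expected QoE $Q^0$ of serving every chunk by default is at least $nU_{\min}$, where $U_{\min}>0$.

SR arms may have negative rewards. The scheduler knows these bounds, $D$, and the arms with their core demands. It does not know $T$ or $N$. We scale $U_{\min}$ to 1 and write

$$\theta=U_{\max},\qquad\kappa=\lambda_{\max},\qquad\Lambda=\theta s_{\max}D.$$

**Look-ahead.** With look-ahead $w\ge1$, each chunk reveals the slots of the next $w-1$ chunks of its own request, or of all remaining ones if there are fewer. The setting of [1] is $w=1$. For $w>1$, we require all chunks of a request to have the same menu.

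Let $\nu$ be a known bound on how many of any $w$ consecutive chunks of a request lie within $D$ consecutive slots, and put $\sigma=\nu s_{\max}$. One may always take $\nu=w$. One may take $\nu=1$ if successive chunks are at least $D$ slots apart.

**Benchmark.** OPT is the largest expected QoE of an offline assignment of arms $(m_c)$ that knows all arrivals and laws and satisfies

$$\sum_cs_{m_c}S_{m_c}(t-t_c)\le C\quad\text{for all }t.\tag{1}$$

This includes every assignment that is feasible almost surely. Since $S_m(0)=1$, an assignment satisfying (1) starts jobs on at most $C$ cores in any slot. With ALG denoting the scheduler's QoE, define

$$\mathrm{Regret}_\rho=\mathrm{OPT}/\rho-\mathbb E[\mathrm{ALG}].$$

## IV. Design Logic and Algorithm Framework

### A. Problem Transformation

For the analysis, draw an independent outcome for every chunk-arm pair in advance. Call this the *outcome table*. By A1, changing the arm or outcome of one chunk changes the QoE by at most $2\theta+2\kappa\le4\theta$.

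**Blocks and seams.** Cut each request, from its start, into *blocks* of $w$ chunks, of which the last may be shorter. A *seam* is the transition between two successive blocks of a request. Define

$$e_b=\mathbf 1[b\text{ is not the first block of its request}]+\mathbf 1[|b|=w].$$

Block $b$ touches at most $e_b$ seams. There are at most $n/w$ seams, and $\sum_be_b\le2n/w$.

**Gains.** Let $\mu_m=\mathbb E[\alpha q-\beta l]$ under arm $m$. Let $d(m,m')=\gamma\mathbb E|q-q'|$ for independent qualities from arms $m$ and $m'$. A *plan* $\pi$ chooses an arm for each chunk of a block, and $0$ denotes the all-default plan. Put

$$V_b(\pi)=\sum_{j=1}^{|b|}\mu_{\pi_j}-\sum_{j=2}^{|b|}d(\pi_{j-1},\pi_j),\qquad G_b(\pi)=V_b(\pi)-V_b(0)-\kappa e_b\mathbf 1[\pi\ne0].$$

Thus a non-default plan pays in advance for its seams. Let $\tilde V_b,\tilde G_b$ be the same expressions with realized rewards and penalties. By A1,

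$$-5\theta|b|\le G_b(\pi)\le3\theta|b|.\tag{2}$$

**Lemma 1.** *For every outcome table and all plans $(\pi_b)$,*

$$0\le\mathrm{QoE}(\pi)-\mathrm{QoE}(0)-\sum_b\tilde G_b(\pi_b)\le3\kappa n/w.$$

*Proof.* The middle expression equals $\kappa\sum_{b:\pi_b\ne0}e_b$ plus one term per seam. That term is the seam's penalty under the defaults minus its penalty under $\pi$. It vanishes if both adjacent plans are $0$, and otherwise lies in $[-\kappa,\kappa]$. At most $\sum_{b:\pi_b\ne0}e_b$ seams touch a non-default plan, which gives the lower bound. The upper bound is $\kappa(2n/w+n/w)$. □

### B. A New Online Algorithm PBP

Fix $\delta\in(0,1/10]$ and set

$$\xi=\frac{\delta}{25\theta},\qquad n_0=\Big\lceil\frac{32(\theta^2+D)}{\delta^2}\ln\frac{6\tilde NM^2D}{\xi}\Big\rceil,\qquad A=2n_0\tilde NM,$$

$$\Gamma=\begin{cases}3\Lambda&w=1,\\2w\Lambda D/\delta&w>1,\end{cases}\qquad\eta=(1+3\delta)(\ln\Gamma+\delta),\qquad K=\Big\lceil\frac{\eta\sigma}{\delta C}\Big\rceil.$$

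*1) Learning on an empty cluster:* Divide time into frames of $D$ slots. Mark each frame independently with probability $\xi$, drawing the mark one frame ahead. Frame 0 is unmarked. A chunk in frame $f$ is *gated* if one of the frames $f-1,f,f+1$ is marked.

Suppose that $f$ is marked and $f-1$ is not. Take the first chunk of frame $f$, if any, whose menu has an arm with fewer than $2n_0$ probes. Serve it with the lowest-numbered such arm. This is a *probe*.

An arm whose $2n_0$-th probe occurs in frame $f$ is *learned* from frame $f+2$ on. A chunk is *warm* if all arms in its menu are learned, and *cold* otherwise. The warm chunks of a block form a suffix of it. A plan is *admissible* if it uses the default on all cold chunks.

From the first $n_0$ probes of arm $m$, form the empirical mean $\hat\mu_m$ and the empirical survival function $\bar S_m$. Let $\hat d(m,m')$ be the average of $\gamma|q-q'|$ when the $k$-th probe of $m$ is paired with the $(n_0+k)$-th probe of $m'$, for $k\le n_0$. Substituting these estimates defines $\hat V_b$ and $\hat G_b$, and $\hat G_b$ also satisfies (2). Finally, set

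$$\hat S_m(u)=\min\{1,\bar S_m(u)+2\delta/D\}\quad(0\le u<D),$$

and $\hat S_m(u)=0$ otherwise. This function is nonincreasing on $u\ge0$, and $\hat S_m(0)=1$.

*2) Pricing the capacity:* The estimated load of plan $\pi$ in slot $t$ is

$$a_{b,\pi}(t)=\sum_{c\in b}s_{\pi_c}\hat S_{\pi_c}(t-t_c).$$

It satisfies $a_{b,\pi}(t)\le\sigma$ and $\sum_ta_{b,\pi}(t)\le|b|s_{\max}D$. Its nonzero values are at least $2\delta/D$. The scheduler keeps virtual loads $y_t$ and prices

$$p_t=p_0e^{\eta y_t/C},\qquad p_0=1/(s_{\max}D).$$

*3) Executing the plans:* The *full* mode is for large capacities. The *thinned* mode is for $w=1$ and any capacity. In thinned mode, one initial fair coin selects either the light arms ($s_m\le C/2$) or the heavy arms ($s_m>C/2$).

**Algorithm 1: PBP.** Start with $y_t=0$ for all $t$. When chunk $c$ of block $b$ arrives:

1. If $c$ is cold, serve it as a probe if the rule above calls for one, and by default otherwise. Skip the remaining steps.
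2. If $c$ is the first warm chunk of $b$, make $K$ *passes*. In pass $k$, choose an admissible plan $\pi_b^k$ that maximizes the *score* $\hat G_b(\pi)-\sum_tp_ta_{b,\pi}(t)$, preferring $0$ in a tie. Add $a_{b,\pi_b^k}(t)/K$ to each $y_t$. After the last pass, draw $\Pi_b$ uniformly from the list $\pi_b^1,\dots,\pi_b^K$.
3. In full mode, keep the arm that $\Pi_b$ prescribes for $c$. In thinned mode, keep it only if it lies in the selected class and a fresh coin with success probability $1/4$ succeeds.
4. Use this arm if it is kept, $c$ is not gated, and enough cores are free. Otherwise use the default.

For an entirely cold block, set $\pi_b^k=\Pi_b=0$. Virtual loads are not corrected after step 4.

### C. Performance Analysis

The probing schedule depends only on the marks and the arrivals. We may therefore draw probe outcomes from a separate *probe table*, with $2n_0$ independent entries per arm. The estimates are functions of this table. Let $\mathcal H$ consist of the marks and the probe table. Then $\mathcal H$ is independent of the outcome table, and it determines the cold chunks, all $\pi_b^k$ and all $y_t$.

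**Lemma 2.** *(a) A probe never overlaps another SR job. There are at most $A$ probes, and the number $F$ of frames containing a cold chunk satisfies $\mathbb EF\le3A/\xi$.*

*(b) There is an event $\mathcal E$, determined by the probe table, with $\Pr(\mathcal E)\ge1-\xi$. On $\mathcal E$, for all blocks, plans, arms and $0\le u<D$,*

$$|\hat G_b(\pi)-G_b(\pi)|\le\delta|b|,\qquad(1-\delta)S_m(u)\le\hat S_m(u)\le(1+\delta)S_m(u)+3\delta/D.$$

*Proof.* (a) Consider a probe in frame $f$. No other SR job starts in frames $f-1,f,f+1$, and a job ends by the frame after the one in which it starts. So there is no overlap. Each arm receives at most $2n_0$ probes, which gives the bound $A$.

Call frame $f$ *needy* if one of its menus contains an arm with fewer than $2n_0$ probes at the start of $f$. This depends only on marks before $f$. Removing the mark of $f-1$ cannot increase any probe count at the start of $f$, so it preserves neediness. Hence

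$$\Pr(\text{probe in }f)=\xi\Pr(f\text{ needy},\ f-1\text{ unmarked})\ge\xi(1-\xi)\Pr(f\text{ needy}).$$

Summing over $f$, the expected number of needy frames is at most $2A/\xi$. A frame with a cold chunk is either needy or immediately follows the last probe of some arm. Thus $\mathbb EF\le2A/\xi+\tilde NM\le3A/\xi$.

(b) Let $\mathcal E$ be the event that, for all arms, pairs within a group and lags,

$$|\hat\mu-\mu|\le\delta/4,\qquad|\hat d-d|\le\delta/4,\qquad|\bar S(u)-S(u)|\le\delta(S(u)+1/D).$$

By Hoeffding's inequality, each condition of the first two kinds fails with probability at most $2e^{-n_0\delta^2/(32\theta^2)}$. For the third kind, put $x=\delta(S(u)+1/D)$. Bernstein's inequality bounds the failure probability by

$$2\exp\Big(-\frac{n_0x^2}{2S(u)+2x/3}\Big)\le2e^{-n_0\delta^2/(3D)}.$$

There are at most $3\tilde NM^2D$ conditions, so $\Pr(\mathcal E^c)\le\xi$. A gain contains at most $4|b|$ estimated terms, which gives the first claim. The second follows from the definition of $\hat S$. □

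Define the planned gain

$$P=\frac1K\sum_{b,k}\hat G_b(\pi_b^k).$$

Each summand is nonnegative, because plan $0$ has score zero.

**Lemma 3.** *The following hold for every $\mathcal H$.*

*(a) If admissible plans $(\pi'_b)$ satisfy $\sum_ba_{b,\pi'_b}(t)\le(1+4\delta)C$ for all $t$, then*

$$\sum_b\hat G_b(\pi'_b)\le\rho_0P+n,\qquad\rho_0=(1+\delta)(1+4\delta)\eta.$$

*(b) Always $y_t\le C/(1+3\delta)$.*

*Proof.* (a) Write $\hat G_b(\pi_b^k)=z_{b,k}+v_{b,k}$, where $z_{b,k}\ge0$ is the score and $v_{b,k}\ge0$ is the price paid. Let $p_t^*$ be the final prices. Prices only rise, and $p_0\sum_ta_{b,\pi}(t)\le|b|$. The choice made in each pass therefore gives

$$\hat G_b(\pi'_b)\le z_{b,k}+|b|+\sum_t(p_t^*-p_0)a_{b,\pi'_b}(t).$$

Averaging over $k$ and summing over $b$,

$$\sum_b\hat G_b(\pi'_b)\le\frac1K\sum_{b,k}z_{b,k}+n+(1+4\delta)\,C\sum_t(p_t^*-p_0).$$

A pass multiplies $p_t$ by $e^x$, where $x=\eta a_{b,\pi_b^k}(t)/(KC)\le\delta$. Since $e^x-1\le(1+\delta)x$, the pass raises $C\sum_t(p_t-p_0)$ by at most $(1+\delta)\eta v_{b,k}/K$. Summing over passes and using $\rho_0\ge1$ proves (a).

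(b) Suppose that a pass with plan $\pi$ increases $y_t$. Its score is positive, so (2) gives $p_{t'}a_{b,\pi}(t')<3w\theta$ for every $t'$. We claim that $e^{\eta y_t/C}\le\Gamma$ before the pass.

For $w>1$, this follows from $a_{b,\pi}(t)\ge2\delta/D$.

For $w=1$, let $c$ be the chunk. Then $a_{b,\pi}(t_c)\ge1$, so $e^{\eta y_{t_c}/C}\le3\Lambda$. All earlier passes concern chunks arriving no later than $t_c$, and their loads are nonincreasing from $t_c$ on. As $t\ge t_c$, we have $y_t\le y_{t_c}$, which proves the claim.

The pass adds at most $\delta C/\eta$. Hence $y_t\le C(\ln\Gamma+\delta)/\eta=C/(1+3\delta)$. □

**Intuition of the ratio.** The scheduler earns roughly $Q^0+P$. By Lemmas 1 and 3, the benchmark earns roughly at most $(2+3\kappa/w)Q^0+P\ln\Gamma$. The two losses are charged to different parts of the scheduler's QoE, so they combine as a maximum.

**Theorem 1.** *In the model of Section III, assume A1 and A2, and let $\delta\in(0,1/10]$. PBP never exceeds the capacity. For all $T$ and $N$,*

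$$\mathrm{Regret}_\rho\le B:=\frac{650\,\tilde NMCD\,\theta^2n_0}{\delta}=O\Big(\frac{\tilde NMCD\,\theta^2(\theta^2+D)}{\delta^3}\ln\frac{2\tilde NMD\theta}{\delta}\Big)$$

*in each of the following cases.*

*(a) For $w=1$ and any $C$, in thinned mode,*

$$\rho=(1+15\delta)\max\{16\ln(3\Lambda),\ 2+3\kappa\}.$$

*(b) For $C\ge4\sigma\delta^{-2}\ln(25\theta/\delta)$ and any $w$ (with one menu per request if $w>1$), in full mode,*

$$\rho=(1+15\delta)\max\{\ln\Gamma,\ 2+3\kappa/w\}.$$

*Once the estimates are computed, planning a block takes $O(KwM(M+D))$ arithmetic operations, where $K=O(\delta^{-1}\ln\Gamma)$.*

*Proof.* Feasibility follows from Lemma 2(a) and step 4. Put $\bar P=\mathbb E[P\mathbf 1_{\mathcal E}]$.

*Step 1: the benchmark.* Take an optimal assignment and replace its arms on cold chunks by defaults. This gives admissible plans $(\pi'_b)$ that depend only on the marks. The benchmark starts at most $C$ SR jobs per slot, so at most $CDF$ chunks change. By Lemmas 1 and 2(a),

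$$\mathrm{OPT}\le Q^0+\mathbb E\sum_bG_b(\pi'_b)+\frac{3\kappa n}{w}+\frac{12\theta CDA}{\xi}.$$

The plans $\pi'$ satisfy (1), and they start jobs on at most $CD$ cores in any $D$ slots. On $\mathcal E$, their estimated load is therefore at most

$$(1+\delta)C+(3\delta/D)\,CD=(1+4\delta)C.$$

Lemmas 2(b) and 3(a) now give $\sum_bG_b(\pi'_b)\le\rho_0P+(1+\delta)n$ on $\mathcal E$. By (2), the complement of $\mathcal E$ contributes at most $3\theta\xi n\le\delta n$ in expectation. Using $n\le Q^0$,

$$\mathrm{OPT}\le(2+2\delta+3\kappa/w)Q^0+\rho_0\bar P+12\theta CDA/\xi.\tag{3}$$

*Step 2: the planned load.* Let $Z_t$ be the load in slot $t$ if every plan $\Pi_b$ were executed in full, with holding times from the outcome table. Given $\mathcal H$, it is a sum of independent terms in $[0,\sigma]$, one per block. On $\mathcal E$, Lemmas 2(b) and 3(b) give

$$\mathbb E[Z_t\mid\mathcal H]\le\frac{y_t}{1-\delta}\le\frac{C}{1+\delta}.\tag{4}$$

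*Step 3: full mode.* For a sum of independent $[0,1]$-valued variables with mean at most $x$, the Chernoff bound gives probability at most $e^{-\delta^2x/3}$ of exceeding $(1+\delta)x$. Applying it to $Z_t/\sigma$, on $\mathcal E$ we obtain

$$\Pr(Z_t>C\mid\mathcal H)\le e^{-\delta^2C/(4\sigma)}\le\xi.$$

A non-probe chunk $c$ departs from its plan only if it is gated or $Z_{t_c}>C$. These events have probabilities at most $3\xi$ and $2\xi$, respectively. Hence

$$\mathbb E[\mathrm{ALG}]\ge\mathbb E[\mathrm{QoE}(\Pi)]-20\theta\xi n-4\theta A.$$

The plans $\Pi$ are independent of the outcome table. Lemma 1, Lemma 2(b) and (2) therefore give

$$\mathbb E[\mathrm{QoE}(\Pi)]\ge Q^0+\bar P-\delta n-5\theta\xi n.$$

Since $25\theta\xi=\delta$ and $n\le Q^0$,

$$\mathbb E[\mathrm{ALG}]\ge(1-2\delta)Q^0+\bar P-4\theta A.\tag{5}$$

*Step 4: thinned mode.* Here blocks are single chunks. Call $b$ *clear* if its SR arm is kept and the other kept arms, if all were executed, would occupy at most $C/2$ cores in its slot. A clear chunk fits. This is immediate for light arms. For heavy arms, a load of at most $C/2$ must be zero.

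Condition on $\mathcal H$ with $\mathcal E$ holding, and on $\Pi_b\ne0$. The arm is kept with probability $1/8$. Given that it is kept, (4) bounds the expected load of the other kept arms by $C/4$. By Markov's inequality, $b$ is clear with probability at least $1/16$, whichever SR arm $\Pi_b$ is.

Let $X_b$ be the arm actually used, with probes replaced by defaults. Since $0\le\hat G_b(\Pi_b)\le3\theta$,

$$\hat G_b(X_b)\ge\hat G_b(\Pi_b)\mathbf 1[b\text{ clear}]-3\theta\,\mathbf 1[b\text{ gated}].$$

The arm $X_b$ is independent of the table entries of chunk $b$, so $\mathbb E\tilde G_b(X_b)=\mathbb EG_b(X_b)$. Lemma 1, Lemma 2 and (2) give

$$\begin{aligned}\mathbb E[\mathrm{ALG}]&\ge Q^0+\bar P/16-\delta n-(9+5)\theta\xi n-4\theta A\\&\ge(1-2\delta)Q^0+\bar P/16-4\theta A.\end{aligned}\tag{6}$$

*Step 5: combining the bounds.* Since $\ln\Gamma\ge1$ and $\delta\le1/10$,

$$\rho_0\le e^{9\delta}\ln\Gamma\le(1+15\delta)\ln\Gamma,\qquad\frac{1+\delta}{1-2\delta}\le1+15\delta.$$

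Divide (3) by $\rho$, and subtract (5) in case (b) or (6) in case (a). The coefficients of $Q^0$ and $\bar P$ are nonpositive. What remains is at most

$$12\theta CDA/\xi+4\theta A\le13\theta CDA/\xi=B.$$

Finally, each pass maximizes $\hat V_b(\pi)-\sum_tp_ta_{b,\pi}(t)$ by a longest-path computation on at most $w$ layers of $M$ arms. It then compares the maximum with $\hat V_b(0)+\kappa e_b$. This takes $O(wM(M+D))$ operations. In both cases $\sigma\le C$, which gives the bound on $K$. □

## V. Lower Bounds and Optimality

Say that a scheduler *attains* $\rho$ if $\mathrm{Regret}_\rho\le B(T)$ on all arrival sequences, for a function $B(T)=o(T)$ that may depend on the other system parameters. The scheduler may be randomized and may see all chunks of a slot together. All instances below satisfy A1 and A2. They have deterministic outcomes, one menu per request, and $\sigma=1$.

**Theorem 2.** *Fix any $C$ and $w$.*

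*(a) For large $\Lambda$, there is a system with $\theta s_{\max}D\le\Lambda$ and no penalty in which attaining $\rho$ requires $\rho\ge\ln\Lambda-O(\ln\ln\Lambda)$, even with known laws.*

*(b) For any $\kappa>0$ and any multiple $N$ of $C$, there is a system with $N$ requests, $s_{\max}=D=1$ and $\theta=1+\kappa$ in which attaining $\rho$ requires*

$$\rho\ge\frac1{24}\min\Big\{\frac\kappa w,\frac NC\Big\},$$

*even with known laws.*

*(c) With unknown laws, if $\rho\ge1$ and $\theta\ge4\rho$, every scheduler has an instance with*

$$\mathrm{Regret}_\rho\ge\tilde N\Big\lfloor\frac{M-1}{4\rho}\Big\rfloor\frac{\theta}{2\rho}.$$

*Proof.* In (a) and (b), we repeat a random construction $k$ times independently and let $k\to\infty$. Since $\mathbb ET=O(k)$, we have $\mathbb EB(T)=o(k)$. It suffices to compare expected QoE per repetition.

(a) We adapt the classical increasing-value construction [4]. Put $\ell=\ln\Lambda$, $D=\lfloor\ell^2-6\ell\ln\ell\rfloor$ and $\gamma=0$. Group $j\in\{1,\dots,D\}$ has a default of reward 1. It also has one SR arm that holds one core for $D$ slots and has reward $v_j=\ell^3e^{(j-1)/\ell}$. Then $\theta=v_D\le\Lambda/\ell^3$, so $\theta D\le\Lambda$.

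A repetition lasts $2D$ slots. Draw $Y\in\{1,\dots,D\}$ with $\Pr(Y\ge j)=e^{-(j-1)/\ell}$. In each slot $j\le Y$, send $C$ single-chunk requests of group $j$.

Fix the scheduler's random bits and the earlier repetitions. Let $x_j$ be the number of SR jobs it starts in slot $j$ when $Y\ge j$. All these jobs are alive in slot $D$ when $Y=D$, so $\sum_jx_j\le C$. Its expected QoE is at most

$$CD+\sum_jx_jv_j\Pr(Y\ge j)\le C\ell^3(1+1/\ell).$$

The benchmark enhances the last batch and earns at least

$$C\,\mathbb Ev_Y\ge C\ell^3(D-1)(1-e^{-1/\ell})=C\ell^3(\ell-O(\ln\ell)).$$

(b) There is a default of reward 1 and a one-core SR arm of reward $1+g$, where $g=\kappa/w$. Both have a latency of one slot, and switching between them costs $\kappa$. This corresponds to $\gamma=w\alpha$.

Time proceeds in rounds, each containing one chunk of every request. A *crowded* round puts all $N$ chunks in one slot. A *spread* round uses $N/C$ slots with $C$ chunks each. After an initial crowded round, each repetition consists of $X$ spread rounds followed by one crowded round. Here $X=w-1+Y$, and $Y$ is geometric on $\{1,2,\dots\}$ with mean $w+1$. Thus $\mathbb EX=2w$.

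Whenever $X>2w$, the benchmark can enhance every chunk in the spread rounds. Its expected gain over the defaults per repetition is at least

$$Ng\,\mathbb E(X-2w)^+=Ng(w+1)\Big(1-\frac1{w+1}\Big)^{w+1}\ge\frac{N\kappa}4.$$

Now fix a request and a repetition. Let $\tau$ be the first spread round in which the scheduler enhances that request, with $\tau=\infty$ if there is none. Let $I$ and $I'$ indicate that the request is enhanced in the preceding and the closing crowded round. If $\tau\le X$, the request switches at least $2-I-I'$ times between these two rounds. Its gain from the spread rounds, net of all penalties between the two crowded rounds, is therefore at most

$$\mathbf 1[\tau\le X]\big(g(X-\tau+1)-2\kappa\big)+\kappa(I+I').\tag{7}$$

In spread round $j$, the scheduler knows the round types only up to round $j+w-1$. If the closing round is among these, then $X-j+1\le w-1$. Otherwise, the scheduler's only information about $Y$ is that $Y\ge j$. By memorylessness, the conditional mean of $X-j+1$ is then $(w-1)+(w+1)=2w$. The event $\{\tau=j\}$ is determined by the scheduler's information, and $2wg=2\kappa$. So the first term of (7) has nonpositive expectation.

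At most $C$ chunks are enhanced in a crowded round. Summed over requests, the second term of (7) is at most $2\kappa C$, and the closing round adds a gain of at most $gC\le\kappa C$. The default rewards contribute $N(2w+1)\le3wN$ in expectation. The initial round contributes only a constant. Hence

$$\rho\ge\frac{N\kappa/4}{3wN+3\kappa C}\ge\frac1{24}\min\Big\{\frac\kappa w,\frac NC\Big\}.$$

(c) Take $\gamma=0$ and $D=s_{\max}=1$. Independently in each group, one of the $M-1$ SR arms is chosen uniformly to have reward $\theta$. All other arms have reward 1. Each group sends $n_1=\lfloor(M-1)/(4\rho)\rfloor$ single-chunk requests, and all requests arrive in different slots.

The scheduler tries a group's best arm with probability at most $n_1/(M-1)\le1/(4\rho)$. It therefore earns at most $n_1(1+\theta/(4\rho))\le n_1\theta/(2\rho)$ per group in expectation. The benchmark earns $n_1\theta$ per group. Averaging over the choice of best arms proves (c). □

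**Corollary 1.** *Let $\Lambda\ge2$ and $0\le\kappa\le\Lambda-1$. Let $\rho^*$ be the best worst-case ratio attainable with $o(T)$ regret in the model of Section III, under A1 and A2, over systems whose parameters are at most $\Lambda$ and $\kappa$.*

1. *For $w=1$ and every $C$, $\rho^*=\Theta(\ln\Lambda+\kappa)$.*
2. *For every $w$, over systems with $C\ge400\sigma\ln(250\Lambda)$, $\rho^*=\Theta(\ln\Lambda+\kappa/w)$.*
3. *For $w=1$ and $\kappa\le\frac13\ln\Lambda$, $\rho^*=(1+o(1))\ln\Lambda$ as $\Lambda$ and $C/(s_{\max}\ln\Lambda)$ tend to infinity.*

*In each case, PBP achieves the upper bound with regret independent of $T$ and $N$.*

*Proof.* The lower bounds follow from Theorem 2(a), from Theorem 2(b) with $N$ large, and from the trivial bound $\rho^*\ge1$. For the first two upper bounds, use Theorem 1 with $\delta=1/10$. In the second, run PBP with look-ahead $\min\{w,\lfloor\kappa\rfloor+1\}$, so that $\ln\Gamma=O(\ln\Lambda)$. For the third, apply Theorem 1(b) with $\delta$ tending to zero slowly enough that its capacity condition holds. □

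**Consequences for the bound in [1].** In Theorem 2(b), take $w=C=1$ and $\kappa=N$, and put each request in its own group. Then $\rho\ge\tilde N/24$, although all SR arms have the same reward. The factor $\epsilon$ must therefore depend on the penalty if it is to be better than order $1/\tilde N$.

If the default reward in that construction is changed to zero, the term $3wN$ disappears and the proof gives $\rho\ge N/(12C)$. So without A2, no ratio independent of the number of requests is attainable in general. Finally, Theorem 2(c) shows that the linear dependence of $B$ on $\tilde NM$ is necessary when $\theta\ge4\rho$ and $M\ge4\rho+1$.

## VI. Conclusion and Future Work

With bounded i.i.d. outcomes, arrivals fixed in advance and a positive QoE floor, the optimal worst-case ratio for edge SR scheduling is $\Theta(\ln\Lambda+\kappa)$. It can be attained with regret that does not grow with time. At large capacity and with one menu per request, look-ahead divides the smoothness term by $w$, and no scheduler can gain more in order.

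We have not determined the optimal constant in front of $\kappa/w$, the best dependence of the regret on $\theta$, $C$ and $D$, or the value of look-ahead at small capacity. Our guarantee also does not cover a zero floor with small penalties, or a cache that reacts to the scheduler's decisions. An experimental evaluation of PBP remains to be done.
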